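# Resampled Competitive Gradient Descent

Claude

*Autonomous unpublished manuscript*

### Convex-concave games with unbounded interaction, at a query cost subpolynomial in the dimension

**Abstract.** We show that bilinear local models can remove the interaction between the players from the complexity of solving a convex-concave game. We consider unconstrained $C^2$ zero-sum games in $d$ variables, where each player's curvature in their own variables lies between $\mu>0$ and $L$. The mixed Hessian may be arbitrarily large and may vary arbitrarily fast. Given $L$ and a bound $R$ on the distance to the equilibrium, our randomized algorithm reaches distance $\varepsilon R$ with an expected total of $e^{O(\sqrt{\log d})}(L/\mu)\log(2/\varepsilon)$ queries. Each query returns the exact gradient and the full mixed Hessian at one point. For $\mu=0$, if an equilibrium exists, the restricted duality gap decays as $1/T$ with the same overhead. Randomness is necessary: already for $L/\mu=2$, a deterministic algorithm needs $\Omega(d)$ queries to reach distance $R/2$, even if it sees all derivatives. The proof combines a Korn-type inequality for the mixed Hessian at a random point with a method for inverting a matrix from a few samples whose errors are large in operator norm.

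## 1 Introduction

**Competitive optimization and interaction:** In the zero-sum game $\min_x\max_y f(x,y)$, the blocks $D^2_{xx}f$ and $D^2_{yy}f$ describe the problem that each player faces alone. The mixed Hessian $D^2_{xy}f$ describes their interaction. If $f$ is $\mu$-strongly convex-concave and all three blocks are bounded by $L$, the extragradient method needs $O((L/\mu)\log(1/\varepsilon))$ steps [Tseng, 1995]. As the interaction grows, its stepsize must shrink in proportion.

**The promise of bilinear models:** Schäfer and Anandkumar [2019] proposed *competitive gradient descent* (CGD), which moves to the Nash equilibrium of a regularized bilinear approximation of the game. Its purpose is to be unaffected by strong interaction. Their guarantee, however, requires a Lipschitz Hessian, and it restricts the stepsize through the product of that Lipschitz constant and the gradient norm. Both quantities can grow with the interaction. They also argue that an advantage of bilinear models is how little regularity they ask of the game. This leaves a basic question:

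*Can a game be solved from a few bilinear models, with no bound on either the size or the variation of the interaction?*

**Existing works:** We know of four kinds of partial answers.

- Gradient methods must pay a factor $\|D^2_{xy}f\|/\mu$ in high dimension [Zhang et al., 2022]. Their optimal complexity, including for randomized methods, is given by Podlipnova et al. [2026].
- Newton-type methods instead pay a power of the Lipschitz constant of the Hessian [Monteiro and Svaiter, 2012; Jiang and Yoon, 2026].
- Rates free of the interaction are known when the mixed Hessian is a constant matrix [Bai et al., 2003; Chen and Wei, 2023]. Ma et al. [2021] extend the local stability theory of CGD to many players.
- Cutting-plane methods depend only mildly on regularity, but their query bounds are polynomial in the dimension [Nemirovski et al., 2010].

**Our contributions:** We answer the question positively for unconstrained convex-concave games with bounded diagonal Hessian blocks. Up to a factor $e^{O(\sqrt{\log d})}=d^{o(1)}$, any such game can be solved with as few queries as extragradient needs when the interaction is also bounded by $L$ (Theorem 2.4). No measure of the interaction appears, even inside a logarithm, and every gradient and every mixed Hessian is counted. The result extends to monotone games with any number of players whose Jacobian has a bounded symmetric part.

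For deterministic methods, including CGD with any deterministic stepsize rule, the answer is negative: they need $\Omega(d)$ queries (Theorem 3.1). Randomization thus gives a superpolynomial advantage on a class of strongly convex-concave problems. A separation of a similar kind is known in nonsmooth nonconvex minimization [Jordan et al., 2023].

These are results on oracle complexity in exact arithmetic. The constants in our upper bound are far too large for practical use.

## 2 Resampled competitive gradient descent

Let $F:\mathbb R^d\to\mathbb R^d$ be $C^1$, with $d\ge2$. Write $S$ and $W$ for the symmetric and skew-symmetric parts of its Jacobian. Our standing assumption is
$$\|S(z)\|\le L\qquad\text{for all }z\in\mathbb R^d,\tag{1}$$
with $L>0$ known. A *query* at $z$ returns $F(z)$ and $W(z)$. For a zero-sum game with $z=(x,y)$,
$$F=\begin{pmatrix}\nabla_xf\\-\nabla_yf\end{pmatrix},\qquad S=\begin{pmatrix}D^2_{xx}f&0\\0&-D^2_{yy}f\end{pmatrix},\qquad W=\begin{pmatrix}0&D^2_{xy}f\\-D^2_{yx}f&0\end{pmatrix}.$$
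A query therefore returns exactly the bilinear model behind the CGD update $-\eta(I+\eta W)^{-1}F$. For many players with pairwise zero-sum interactions, $S$ is again block diagonal.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $g\sim\mathcal N(0,I)$. The letter $C$ denotes absolute constants. With a sufficiently large absolute constant $n_0$, we set
$$n=\max\{n_0,\lceil5\sqrt{\log_2d}\,\rceil\},\qquad p=2^{n^2/25}\ge d,\qquad\sigma=\frac{2^{-n}}{40},\qquad\eta=\frac{4^{-n}}{L}.$$

> **Algorithm 1: Resampled competitive gradient descent**
>
> Given $\bar z_0$ and $R>0$, set $z_0=\mathrm{Step}(\bar z_0,\bar z_0,R)$. For $k=0,1,\dots$, set
> $$\bar z_{k+1}=\bar z_k-\eta F(z_k),\qquad z_{k+1}=\mathrm{Step}\big(\bar z_{k+1},\,z_k,\,\|z_k-\bar z_{k+1}+\eta F(z_k)\|\big).$$
>
> **Step$(\bar z,w,\rho)$.** If $\rho=0$, return $w$. Otherwise work with the field $\hat F(u)=(w-\bar z+\eta F(w+\rho u))/\rho$, whose Jacobian has skew part $\hat W(u)=\eta W(w+\rho u)$.
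>
> 1. Set $u=0$. Repeat $\lceil2\log_2p\rceil$ times: $u\leftarrow u-\mathrm{Solve}_n(u+\hat F(u))$.
> 2. With a fresh $g$, set $u\leftarrow u-(I+\hat W(g))^{-1}(u+\hat F(u))$.
> 3. If $\|u+\hat F(u)\|\le1/8$, return $w+\rho u$. Otherwise go back to line 1.

The outer loop is a variant of the hybrid proximal extragradient method of Solodov and Svaiter [1999]. The new part is the routine $\mathrm{Solve}_n$, which we now derive. Proofs are deferred to Appendix A.

**What does one mixed Hessian say about a game?** Under (1) there is always a good bilinear model $A$ at a given scale. However, the observed matrix $W(g)$ can differ from it by order $d^{1/4}L$ in operator norm (Proposition 3.2). The error is small in a weaker sense. For a random matrix $Z$, define
$$\|Z\|_\circ^2=\sup\big\{\mathbb E\|Y^{1/2}ZX^{1/2}\|_{\rm F}^2:\ X,Y\succeq0,\ \|X\|_{\rm F},\|Y\|_{\rm F}\le1\big\}.$$
This is the operator Hilbert space norm of Pisier [1996]. It is submultiplicative for *independent* factors. We also use the random difference quotient
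$$\mathcal D(v)=\sqrt d\,\|v\|\Big(F\Big(\zeta+\frac{v}{\sqrt d\,\|v\|}\Big)-F(\zeta)\Big),\qquad\zeta\sim\mathcal N\big(0,(1-\tfrac1d)I\big),\qquad\mathcal D(0)=0.$$

**Theorem 2.1.** *Assume (1) and let $\Lambda=CL\log d$. There are a skew-symmetric matrix $A$ and a random matrix $J$ with $\|J\|_\circ\le\Lambda$ such that the following hold.*

*(a) The remainder $G(z)=F(z)-Az$ satisfies, for all $z$ and $h\ne0$,*
$$\|G(z+h)-G(z)\|\le CL\|h\|\big(\log(d+\|z\|)+\big|\log\|h\|\big|\big).$$

*(b) $\|W(g)-A\|_\circ\le\Lambda$.*

*(c) For every $v$, the error $\xi=\mathcal D(v)-Av$ satisfies $\mathbb E\|\xi\|^2\le\Lambda^2\|v\|^2$ and $\mathbb E\,\xi\xi^\top\preceq\mathbb E\,Jvv^\top J^\top$.*

Part (a) is an infinitesimal form of the rigidity theorems of John [1961] and Kalton [2003], and we claim no novelty for it. It rests on a second-difference bound of the kind found by Reimann [1976]. Part (b) comes from inserting an arbitrary matrix weight into the Gaussian Korn inequality, for which see Carrapatoso et al. [2022].

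Applied to $\hat F$, the theorem holds with $\Lambda\le C4^{-n}\log d\le\sigma$. For the rest of this section, $A$ and $\mathcal D$ refer to $\hat F$, and a *sample* is an independent copy of $\hat W(g)$.

**Inverting a matrix that is never observed:** We would like to apply $(I+A)^{-1}$. Substituting a sample for $A$ multiplies the sampling error by itself, and $\|\cdot\|_\circ$ does not control such products. We use instead the iteration of Schulz [1933] with three different inputs:
$$P=P'+P''\big(I-(\lambda I+W)P'\big).\tag{2}$$
Here $P'$ and $P''$ approximate $(\lambda I+A)^{-1}$, and $W$ is a sample. We lower $\lambda$ gradually from a large value to $1$. Keeping all inputs independent would double the number of samples at every step. We avoid this by using the fact that $n$ rounds of (2) almost erase the influence of their inputs, so that samples can be recycled.

> **Invert.** Take $2^n+1$ complete binary trees of depth $n$. Put an independent sample at each internal node, and keep these samples fixed. With one more sample $W_0$, set $\lambda_0=p^{23}$ and $P_{i,0}=(\lambda_0I+W_0)^{-1}$ for every tree $i$.
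>
> At stage $t=1,2,\dots$, set $\lambda_t=\max\{1,(1-\sigma)\lambda_{t-1}\}$. For each $i$, place the $2^n$ matrices $P_{j,t-1}$, $j\ne i$, on the leaves of tree $i$ in a fixed order. Evaluate (2) upward with $\lambda=\lambda_t$, where $P',P''$ are the values of a node's children and $W$ is its sample. Call the root value $P_{i,t}$.
>
> After the first stage with $\lambda_t=1$, return $P=P_{1,t}$.

This uses $4^n$ samples in total.

**Theorem 2.2.** *Let $A$ be any skew-symmetric $d\times d$ matrix. Suppose the samples are i.i.d., skew-symmetric, and satisfy $\|W-A\|_\circ\le\sigma$. Then there is an event $\mathcal E$, determined by the samples and of probability at least $1-1/p$, such that*
$$\big\|\mathbf 1_{\mathcal E}\,(P(I+A)-I)\big\|_\circ\le3\sigma .$$

Several ingredients have precedents. Continuation in a diagonal shift appears in Pan et al. [2006], and independent samples inside a Neumann series in Agarwal et al. [2017]. Exploiting independence on locally tree-like graphs goes back to Gallager [1963]. To our knowledge, the recycling scheme and Theorem 2.2 are new.

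**From an inverse to an update:** The vector $Pb$ can still be far from $(I+A)^{-1}b$ in Euclidean norm. We remove this error by recursive iterative refinement, with fresh randomness in every call.

> $\mathrm{Solve}_0(b)$: run Invert and return $Pb$.
>
> $\mathrm{Solve}_j(b)$: compute $v=\mathrm{Solve}_{j-1}(b)$ and return $v+\mathrm{Solve}_{j-1}(b-v-\mathcal D(v))$.

**Theorem 2.3.** *Assume (1). Let $z^+$ be the unique solution of $z^+-\bar z+\eta F(z^+)=0$, and suppose $\|w-z^+\|\le\rho$. Then $\mathrm{Step}(\bar z,w,\rho)$ uses $O(n^28^n)$ queries in expectation and returns $z$ with $\|z-\bar z+\eta F(z)\|\le\rho/8$.*

**Global convergence for arbitrary interaction:** We can now state the main result.

**Theorem 2.4.** *Let $F\in C^1(\mathbb R^d;\mathbb R^d)$ satisfy $\mu I\preceq S(z)\preceq LI$ for all $z$, with $\mu\ge0$. Suppose $F(z^*)=0$ and $\|\bar z_0-z^*\|\le R$. Let $Q=e^{C\sqrt{\log d}}$. Then each iteration of Algorithm 1 uses at most $Q$ queries in expectation, and the following hold almost surely.*

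*(i) For all $T\ge1$ and $u\in\mathbb R^d$,*
$$\frac1T\sum_{k<T}\langle F(z_k),z_k-u\rangle\le\frac{QL\,(\|u-\bar z_0\|^2+R^2)}{T}.$$
*In a zero-sum game, the right side also bounds $f(\hat x,y)-f(x,\hat y)$, where $u=(x,y)$ and $(\hat x,\hat y)$ is the average of $z_0,\dots,z_{T-1}$.*

*(ii) For all $k\ge0$,*
$$\|z_k-z^*\|\le2R\Big(1-\frac{\mu}{QL}\Big)^{k/2},\qquad\|F(z_k)\|\le3QLR\Big(1-\frac{\mu}{QL}\Big)^{k/2}.$$

*In particular, for $\mu>0$ and $0<\varepsilon<1$, distance $\varepsilon R$ is reached with $e^{O(\sqrt{\log d})}(L/\mu)\log(2/\varepsilon)$ queries in expectation.*

The theorem also gives implicit steps in games that are not convex-concave.

**Corollary 2.5.** *Assume only (1), and let $z^+=\bar z-F(z^+)/(2L)$. Given $R\ge\|z^+-\bar z\|$ and $0<\varepsilon<1$, one can compute $z^+$ to within $\varepsilon R$ with $e^{O(\sqrt{\log d})}\log(2/\varepsilon)$ queries in expectation.*

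*Proof.* Apply Theorem 2.4 to the field $F(z)+2L(z-\bar z)$. The symmetric part of its Jacobian lies between $LI$ and $3LI$. ∎

## 3 Determinism, sampling, or resampling?

We compare Algorithm 1 with two simpler options. The proofs are in Appendix B.

**Deterministic models:** A game can hide its interaction near any finite set of points, at almost no cost in the players' own curvature. Against a deterministic method, this makes higher derivatives useless.

**Theorem 3.1.** *Let $x,y\in\mathbb R^m$. Consider a deterministic algorithm that makes $T\le(m-3)/2$ queries, each returning $f$ and all its derivatives at one point. There is a $C^\infty$ game with*
$$\tfrac23I\preceq D^2_{xx}f\preceq\tfrac43I,\qquad\tfrac23I\preceq-D^2_{yy}f\preceq\tfrac43I,\qquad\|z^*\|\le1,$$
*on which the output has distance more than $1/2$ from the equilibrium $z^*$.*

On the same class, with $d=2m$, Algorithm 1 reaches distance $1/2$ with $e^{O(\sqrt{\log d})}$ expected queries.

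**A model at a random point:** One might hope that a random query point already gives a model accurate in operator norm. This also fails.

**Proposition 3.2.** *For large $m$ there is a smooth $f$ on $\mathbb R\times\mathbb R^m$ with $\|D^2_{xx}f\|,\|D^2_{yy}f\|\le5$ and $\|\nabla f\|\le1$ everywhere, such that $\|D^2_{xy}f(g)\|\ge m^{1/4}/2$ with probability at least $1/2$.*

Since the gradient is bounded, any $A$ satisfying Theorem 2.1(a) for this game has norm $O(\log d)$. The players barely interact, yet a typical local model reports an interaction of order $d^{1/4}$. So $\|\cdot\|_\circ$ cannot be replaced by the operator norm in Theorem 2.1(b).

## 4 Implementation and cost

**Arithmetic:** Invert has $2^{O(n)}$ stages. An iteration of Algorithm 1 therefore takes $2^{O(n)}$ matrix products and inversions in expectation, or $d^{3+o(1)}$ operations on real numbers. We have not analyzed rounding errors or run experiments.

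**Full matrices:** The algorithm reads the whole mixed Hessian. On quadratic games a Hessian-vector product is a difference of two gradients. Methods restricted to such products are therefore subject to the first-order lower bounds for quadratic games.

## 5 Conclusion and outlook

For unconstrained convex-concave games with bounded diagonal Hessian blocks, arbitrary interaction costs at most a factor $e^{O(\sqrt{\log d})}$ in queries over the extragradient rate. Randomization is essential to this. The overhead comes from two recursions that each double in cost while gaining a factor of order $\sigma$ in accuracy. We do not know whether a polylogarithmic overhead is possible. Constrained games, noisy queries, and a practical version of Invert are also left open.

## A Proofs of convergence

We use repeatedly that $\|(\lambda I+A)^{-1}\|\le1/\lambda$ for skew-symmetric $A$ and $\lambda>0$. As a supremum of $L^2$ seminorms, $\|\cdot\|_\circ$ satisfies the triangle inequality. It does not increase under multiplication by an indicator. Moreover:

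- **(N1)** $\|Z\|_\circ^2\le\mathbb E\|Z\|^2\le\mathbb E\|Z\|_{\rm F}^2\le d\,\|Z\|_\circ^2$.
- **(N2)** $\|\mathbb E\,Z^\top YZ\|_{\rm F}\le\|Z\|_\circ^2\|Y\|_{\rm F}$ for $Y\succeq0$.
- **(N3)** $\|Z_1Z_2\|_\circ\le\|Z_1\|_\circ\|Z_2\|_\circ$ for independent $Z_1,Z_2$.

To see these, write $\|Y^{1/2}ZX^{1/2}\|_{\rm F}^2=\operatorname{tr}(Z^\top YZX)$. The first inequality in (N1) is Cauchy–Schwarz, and the last follows by taking $X=Y=I/\sqrt d$. For (N2), take $X$ proportional to $\mathbb EZ^\top YZ$. For (N3), average over $Z_1$ first and apply (N2).

### A.1 Proof of Theorem 2.1

By scaling, we may assume $L=1$.

*Second differences.* Let $q(a,b)=\langle F(a)-F(b),a-b\rangle$. By (1), $|q(a,b)|\le\|a-b\|^2$. Expanding gives
$$\begin{aligned}\langle F(z+h)+F(z-h)-2F(z),k\rangle={}&q(z+h,z)+q(z-h,z)+2q(z+k,z)\\&-q(z+h,z+k)-q(z-h,z+k).\end{aligned}$$
Maximizing over $\|k\|=\|h\|$ yields
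$$\|F(z+h)+F(z-h)-2F(z)\|\le8\|h\|.\tag{3}$$
Write $\delta(z,h)=F(z+h)-F(z)$. By (3), $\|\delta(z,2h)/2-\delta(z,h)\|\le4\|h\|$, and hence
$$\|2^{-j}\delta(z,2^jh)-\delta(z,h)\|\le4|j|\,\|h\|\qquad(j\in\mathbb Z).\tag{4}$$
In particular, $F$ has polynomial growth.

The pairs $\{z+h,z'\}$ and $\{z,z'+h\}$ have the same midpoint, so (3) also gives $\|\delta(z,h)-\delta(z',h)\|\le8(\|h\|+\|z-z'\|)$. Apply this with $2^jh$ in place of $h$, where $j=\lceil\log_2(1+\|z-z'\|/\|h\|)\rceil$, and use (4) twice:
$$\|\delta(z,h)-\delta(z',h)\|\le C\|h\|\log\big(2+\|z-z'\|/\|h\|\big).\tag{5}$$

*Smoothing.* For $t>0$ let $F_t(z)=\mathbb EF(z+tg)$. This field is smooth, with derivatives of polynomial growth. By (3) and the symmetry of $g$, we have $\|F_t-F\|\le4t\sqrt d$ everywhere.

The symmetric part of $DF_t$ is $S_t=\mathbb ES(\cdot+tg)$. Its derivative $\partial_wS_t=t^{-1}\mathbb E[\langle g,w\rangle S(\cdot+tg)]$ has norm at most $\|w\|/t$. The identity
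$$\langle u,\partial_v^2F_t\rangle=2u^\top(\partial_vS_t)v-v^\top(\partial_uS_t)v$$
therefore gives
$$\|\partial_v^2F_t\|\le3\|v\|^2/t.\tag{6}$$

*Part (a).* Let $A$ be the skew part of $DF_1(0)$, and first suppose $\frac12<\|h\|\le1$. By (6) and $\|S_1(0)\|\le1$, we have $\|\mathbb E\delta(g,h)-Ah\|\le\frac52\|h\|$. By (5) and Jensen's inequality, $\|\delta(z,h)-\mathbb E\delta(g,h)\|\le C\|h\|\log(d+\|z\|)$. This proves (a) for such $h$, and (4) extends it to all $h\neq 0$.

*Part (b).* Put $G_t(z)=F_t(z)-Az$. First take $t=d^{-1/2}$, so that $\|G_t-G\|\le4$. For a unit vector $v$, (6) and (a) give
$$\|DG_t(z)v\|\le t^{-1}\|G_t(z+tv)-G_t(z)\|+\tfrac32\le C\log(d+\|z\|).$$
Apply the Gaussian Poincaré inequality $\operatorname{Var}\phi(g)\le\mathbb E\|\nabla\phi(g)\|^2$ to $\phi=\langle u,G_t\rangle$ for unit vectors $u$. This shows
$$\operatorname{Cov}G(g)\preceq C(\log d)^2I.\tag{7}$$

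For a smooth field $H$ with derivatives of polynomial growth, Gaussian integration by parts gives the standard identity
$$\mathbb E\big(\langle g,H\rangle-\operatorname{div}H\big)^2=\mathbb E\|H\|^2+\mathbb E\operatorname{tr}\big((DH)^2\big),$$
where all functions are evaluated at $g$. Fix $X\succeq0$ and any $t>0$. Take $H=X(G_t-c)$ with $c=\mathbb EG(g)$, and let $K_t$ be the skew part of $DG_t$. Then
$$\operatorname{tr}\big((DH)^2\big)=\|X^{1/2}S_tX^{1/2}\|_{\rm F}^2-\|X^{1/2}K_tX^{1/2}\|_{\rm F}^2,$$
and the first term is at most $\|X\|_{\rm F}^2$. Since the left side of the identity is nonnegative,
$$\mathbb E\|X^{1/2}K_t(g)X^{1/2}\|_{\rm F}^2\le\|X\|_{\rm F}^2+\mathbb E\|X(G_t(g)-c)\|^2.$$

Now let $t\to0$. We have $G_t\to G$ uniformly. Also $DF_t(z)=t^{-1}\mathbb E[\delta(z,tg)g^\top]\to DF(z)$ for each $z$, by dominated convergence. With $K=W(g)-A$, Fatou's lemma and (7) give
$$\mathbb E\|X^{1/2}KX^{1/2}\|_{\rm F}^2\le C(\log d)^2\|X\|_{\rm F}^2.$$
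Finally, $\operatorname{tr}(K^\top YKX)\le\operatorname{tr}(K^\top(X+Y)K(X+Y))$ for $X,Y\succeq0$. This proves (b).

*Part (c).* The bound on $\mathbb E\|\xi\|^2$ follows from (a) with $h=v/(\sqrt d\|v\|)$. Next,
$$\xi=\int_0^1DG(\zeta+sh)\,v\,ds.$$
For $\|a\|^2\le1/d$, the density of $\zeta+a$ divided by that of $g$ is at most $(1-1/d)^{-d/2}e^{d\|a\|^2/2}\le2\sqrt e<4$. Jensen's inequality thus gives $\mathbb E\langle u,\xi\rangle^2\le4\,\mathbb E\langle u,DG(g)v\rangle^2$ for every $u$. Take $J=2DG(g)=2S(g)+2K$, whose norm is bounded by (N1) and (b). ∎

### A.2 Proof of Theorem 2.2

Let $M_t=\lambda_tI+A$. At stage $t$, we represent a matrix $P$ by its error $N=PM_t-I$. With $Z=M_t^{-1}(W-A)$, which satisfies $\|Z\|_\circ\le\sigma$, rule (2) becomes
$$N=-N''N'-(I+N'')Z(I+N').\tag{8}$$
If $N'$ and $N''$ change by $\Delta'$ and $\Delta''$, then $N$ changes by exactly
$$\Delta=-\alpha\Delta'-\Delta''\beta-\Delta''(I+Z)\Delta',\tag{9}$$
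where
$$\alpha=N''+(I+N'')Z,\qquad\beta=N'+Z(I+N').$$

Put $N_{i,t}=P_{i,t}M_t-I$ and $U_t=M_{t-1}^{-1}M_t$. Then $\|U_t-I\|\le(\lambda_{t-1}-\lambda_t)/\lambda_{t-1}\le\sigma$. For $t\ge1$ we evaluate (8) on tree $i$ with three choices of leaves:

| Evaluation | Value at leaf $j\neq i$ | Value at the root |
|---|---|---|
| reference | $0$ | $N^*_{i,t}$ |
| decoupled | $(I+N^*_{j,t-1})U_t-I$ | $\tilde N_{i,t}$ |
| actual | $(I+N_{j,t-1})U_t-I$ | $N_{i,t}$ |

Here $N^*_{i,0}=0$. Each $N^*_{i,t}$ depends only on the samples in tree $i$. In the first two evaluations, the leaves and the samples of tree $i$ are therefore mutually independent. We will show that with high probability
$$\|N_{i,t}-N^*_{i,t}\|\le p^{-20}\qquad\text{for all }i,t.\tag{10}$$

*Step 1: independent inputs stay small.* Suppose $N',N'',Z$ are independent and $\|N'\|_\circ,\|N''\|_\circ\le4\sigma$. By (N3),
$$\|N\|_\circ\le16\sigma^2+\sigma(1+4\sigma)^2\le2\sigma,\qquad\|\alpha\|_\circ,\|\beta\|_\circ\le6\sigma.$$
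Hence $\|N^*_{i,t}\|_\circ\le2\sigma$. The decoupled leaves then have norm at most $2\sigma(1+\sigma)+\sigma\le4\sigma$, so the same bounds hold at every internal node of the decoupled evaluation.

*Step 2: independent inputs are forgotten.* Apply (9) to the change from the reference to the decoupled evaluation. Its last two terms combine into $-\Delta''\tilde\beta$, where $\tilde\beta$ is the decoupled value of $\beta$. The two factors in $\alpha\Delta'$ are independent, and so are those in $\Delta''\tilde\beta$. Each level therefore multiplies the largest $\|\Delta\|_\circ$ by at most $12\sigma$, and
$$\|\tilde N_{i,t}-N^*_{i,t}\|_\circ\le(12\sigma)^n\le2^{-n^2}=p^{-25}.$$

*Step 3: dependent perturbations.* Now let $\Delta_v$ be the actual value minus the decoupled value at node $v$. Take $\alpha,\beta$ from the decoupled evaluation.

Let $w$ be a descendant of $v$ at distance $j\ge0$. Each step of the path from $v$ to $w$ contributes one factor in (9): an $\alpha$ on the left if it enters the first child, and a $\beta$ on the right if it enters the second. Let $\alpha_{vw}$ and $\beta_{vw}$ be the resulting products, and set $\omega_{vw}=\|\alpha_{vw}\|\,\|\beta_{vw}\|$. Unrolling the linear terms of (9) gives
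$$\|\Delta_v\|\le\sum_{w\text{ leaf}}\omega_{vw}\|\Delta_w\|+\sum_{w\text{ internal}}\omega_{vw}\|I+Z_w\|\,\|\Delta_{w'}\|\,\|\Delta_{w''}\|.\tag{11}$$
Here $w$ ranges over the subtree of $v$, and $w',w''$ are its children.

Each factor depends only on the sample at its node and on the subtree that the path does not enter. The $j$ factors are therefore independent. By (N1) and (N3), $\mathbb E\,\omega_{vw}\le d(6\sigma)^j$. There are at most $2^j$ descendants at distance $j$. Hence $\mathbb E\sum_w\omega_{vw}\le2p$, and for a root $v$ we have $\mathbb E\sum_{w\text{ leaf}}\omega_{vw}\le p^{-24}$.

Let $\mathcal E$ be the event that $\|W_0-A\|\le p^3$ and that, at all stages and in all trees:

- every internal node $v$ has $\sum_w\omega_{vw}\le p^3$ and $\|I+Z_v\|\le p^3$;
- the root $v$ has $\sum_{w\text{ leaf}}\omega_{vw}\le p^{-22}$;
- $\|\tilde N_{i,t}-N^*_{i,t}\|\le p^{-22}$.

By (N1) and Markov's inequality, each of these conditions fails with probability at most $2p^{-2}$. There are at most $1+23\sigma^{-1}\log p$ stages, so the number of conditions is $2^{O(n)}$. This is at most $p/2$ when $n_0$ is large. Thus $\mathbb P(\mathcal E)\ge1-1/p$.

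*Step 4: induction over the stages.* Work on $\mathcal E$. Since $N_{i,0}=-(\lambda_0I+W_0)^{-1}(W_0-A)$, claim (10) holds at $t=0$.

Suppose it holds at $t-1$. Then $\|\Delta_w\|\le2p^{-20}$ at all leaves. By induction on the height, (11) gives $\|\Delta_v\|\le3p^{-17}$ at every node, because
$$p^3\cdot2p^{-20}+p^3\cdot p^3\cdot(3p^{-17})^2=2p^{-17}+9p^{-28}\le3p^{-17}.$$
At the root, the sharper bound on the sum over leaves gives $\|N_{i,t}-\tilde N_{i,t}\|\le2p^{-42}+9p^{-28}$. Adding $p^{-22}$ proves (10) at stage $t$.

At the last stage $M_t=I+A$, and $\|\mathbf 1_{\mathcal E}N_{1,t}\|_\circ\le2\sigma+p^{-20}\le3\sigma$. ∎

### A.3 Proof of Theorem 2.3

The map $z\mapsto z+\eta F(z)$ is continuous and strongly monotone, so $z^+$ exists and is unique. Assume $\rho>0$. Let $A,G,J$ be given by Theorem 2.1 for $\hat F$, and let $M=I+A$.

The test in line 3 guarantees the asserted accuracy. One pass through lines 1–3 calls $\mathrm{Solve}_n$ at most $n^2$ times. Each call runs Invert $2^n$ times and $\mathcal D$ fewer than $2^n$ times. A pass thus uses $O(n^28^n)$ queries, and it suffices to show that it succeeds with probability at least $1/2$.

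For the analysis, replace each output $P$ of Invert by $M^{-1}$ whenever its event $\mathcal E$ fails. This changes the pass with probability at most $n^22^n/p$. After this replacement, $N=PM-I$ satisfies $\|N\|_\circ\le3\sigma$.

*An adapted norm.* Put $Z=M^{-1}J$, $\theta=5\sigma$, and
$$\Phi(Y)=\mathbb E\,N^\top YN+\mathbb E\,Z^\top YZ.$$
This map preserves positive semidefiniteness. By (N2), $\|\Phi(Y)\|_{\rm F}\le10\sigma^2\|Y\|_{\rm F}$ for $Y\succeq0$. Therefore $X=\sum_{k\ge0}\theta^{-2k}\Phi^k(I)$ converges, and
$$I\preceq X\preceq2\sqrt d\,I,\qquad\Phi(X)\preceq\theta^2X.$$
Write $\|v\|_X^2=v^\top Xv$. For a random vector, let $[v]=(\mathbb E\|v\|^2)^{1/2}$ and $[v]_X=(\mathbb E\|v\|_X^2)^{1/2}$.

Let $\chi=M^{-1}(\mathcal D(v)-Av)$. If $v$ is independent of the randomness in $N$ and $\mathcal D$, then the bound on $\Phi(X)$ and Theorem 2.1(c) give
$$[Nv]_X\le\theta[v]_X,\qquad[\chi]_X\le\theta[v]_X,\qquad[\chi]\le\theta[v].\tag{12}$$

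*The linear solver.* Fix $b$. Let $e=M^{-1}b$ and $r_j=\mathrm{Solve}_j(b)-e$. We claim that
$$[r_j]_X\le2\theta\|e\|_X,\qquad[r_j]\le2\theta\|e\|+(8\theta)^j\|e\|_X.\tag{13}$$
For $j=0$ we have $r_0=Ne$, and the claim follows from (12) and $X\succeq I$.

For $j\ge1$, let the first recursive call return $v=e+r$. The exact solution for the second call is $e'=-r-\chi$. If that call has error $r'$, then $r_j=r'-\chi$. We apply the induction hypothesis to the second call conditionally on its input. In the adapted norm,
$$[\chi]_X\le\theta(1+2\theta)\|e\|_X,\qquad[e']_X\le4\theta\|e\|_X,\qquad[r']_X\le8\theta^2\|e\|_X.$$
Since $\theta\le1/10$, this gives the first claim. For the second, put $c=(8\theta)^{j-1}\|e\|_X$. Then
$$[\chi]\le\theta(1+2\theta)\|e\|+\theta c,\qquad[e']\le4\theta\|e\|+(1+\theta)c,\qquad[r']\le2\theta[e']+4\theta c.$$
Hence $[r_j]\le(\theta+10\theta^2)\|e\|+(7\theta+2\theta^2)c$, which proves (13).

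Since $(8\theta)^n=p^{-25}$ and $\|e\|_X\le p\|e\|$, we conclude that
$$[r_n]\le2^{-n}\|e\|.\tag{14}$$

*Line 1.* The point $u^*=(z^+-w)/\rho$ satisfies $u^*+\hat F(u^*)=0$ and $\|u^*\|\le1$. For every $u$,
$$u+\hat F(u)=M(u-u^*)+G(u)-G(u^*).$$
Theorem 2.1(a) shows that, whenever $\|u-u^*\|\le s$ and $p^{-3}\le s\le1$,
$$\|G(u)-G(u^*)\|\le C4^{-n}s\log p\le\sigma s.\tag{15}$$
For such $u$, the vector $e=M^{-1}(u+\hat F(u))$ is within $\sigma s$ of $u-u^*$. By (14), the solver has error at most $\|e\|/8\le s/4$, except with probability $64\cdot4^{-n}$. The updated point is then within $s/2$ of $u^*$. Starting from $s=1$, line 1 therefore ends with $\|u-u^*\|\le p^{-2}$, except with probability $64n^24^{-n}$.

*Line 2.* Let $K=\hat W(g)-A$. By (N1), $\|K\|\le\sqrt d$ except with probability $\sigma^2$. Let $a$ and $a'$ be the values of $u-u^*$ before and after this line. Then
$$(M+K)a'=Ka-\big(G(u^*+a)-G(u^*)\big).$$
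The right side has norm at most $2\sqrt d\,p^{-2}$. Since $A+K$ is skew, $\|a'\|\le2\sqrt d\,p^{-2}$, and so $\|Ma'\|\le4dp^{-2}\le4/p$. By (15) with $s=1$, the final residual is at most $4/p+\sigma\le1/8$.

The total failure probability is at most $n^22^n/p+64n^24^{-n}+\sigma^2\le1/2$. ∎

### A.4 Proof of Theorem 2.4

We first check that every call to Step satisfies the hypothesis of Theorem 2.3. In the first call, monotonicity gives $\langle\bar z_0-z^+,z^+-z^*\rangle\ge0$, so $\|\bar z_0-z^+\|\le\|\bar z_0-z^*\|\le R$. In later calls, $\rho$ is the norm at $w$ of a $1$-strongly monotone map that vanishes at $z^+$, so $\|w-z^+\|\le\rho$.

Choose $C$ so that $Q$ dominates both $4^n$ and the query bound of Theorem 2.3. Then $1/\eta\le QL$.

Let $s_k=z_k-\bar z_k$ and $r_k=s_k+\eta F(z_k)$, so that $\bar z_{k+1}=z_k-r_k$. Theorem 2.3 gives
$$\|r_0\|\le R/8,\qquad\|r_{k+1}\|\le\|2r_k-s_k\|/8.$$
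For any $u$, expanding the squares gives
$$\|\bar z_{k+1}-u\|^2-\|\bar z_k-u\|^2=-2\eta\langle F(z_k),z_k-u\rangle+\|r_k\|^2-\|s_k\|^2.$$
Define $V_k=\|\bar z_k-u\|^2+2\|r_k\|^2$. Since $2\|r_{k+1}\|^2\le\frac14\|r_k\|^2+\frac1{16}\|s_k\|^2$,
$$V_{k+1}\le V_k-2\eta\langle F(z_k),z_k-u\rangle-\tfrac12\big(\|r_k\|^2+\|s_k\|^2\big).\tag{16}$$
Summing (16) and using $V_0\le\|\bar z_0-u\|^2+R^2/32$ proves the first claim in (i). In a convex-concave game, $f(x_k,y)-f(x,y_k)\le\langle F(z_k),z_k-u\rangle$, and Jensen's inequality gives the second.

For (ii), take $u=z^*$. We have $\langle F(z_k),z_k-z^*\rangle\ge\mu\|z_k-z^*\|^2$ and $\eta\mu\le1/4$. Also $V_k\le2\|z_k-z^*\|^2+2\|s_k\|^2+2\|r_k\|^2$. Thus (16) yields $V_{k+1}\le(1-\eta\mu)V_k$ and $\|r_k\|^2+\|s_k\|^2\le2V_k$. It follows that
$$\|z_k-z^*\|\le\|\bar z_{k+1}-z^*\|+\|r_k\|\le(1+2^{-1/2})\sqrt{V_k},\qquad\eta\|F(z_k)\|\le2\sqrt{V_k}.$$
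Together with $V_0\le\frac{33}{32}R^2$, this proves (ii). ∎

## B Details regarding the hard games

### B.1 Proof of Theorem 3.1

We combine a resisting oracle [Nemirovski and Yudin, 1983] with the logarithmic cutoff familiar from the failure of Korn's inequality in $L^\infty$.

*A quadratic game.* Let $k=T+2$. Given orthonormal families $a_1,\dots,a_k$ and $c_1,\dots,c_{k-1}$ in $\mathbb R^m$, define
$$B=\sum_{j<k}(2a_j-a_{j+1})c_j^\top,\qquad f_0=\tfrac12\|x\|^2-\tfrac12\|y\|^2+\Gamma x^\top By-\gamma\,a_1^\top x.$$
The equilibrium $z^0$ of $f_0$ is given by $x^0=\gamma(I+\Gamma^2BB^\top)^{-1}a_1$ and $y^0=\Gamma B^\top x^0$.

Let $\nu$ be the unit vector proportional to $\sum_j2^ja_j$. It spans the kernel of $B^\top$ within the span of the $a_j$, and $\langle\nu,a_k\rangle^2>3/4$. As $\Gamma\to\infty$, we have $y^0\to0$ and $x^0\to\gamma\langle a_1,\nu\rangle\nu$. Choose $\gamma=0.9/\langle a_1,\nu\rangle$, and then $\Gamma$ so large that
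$$\|z^0\|\le0.95,\qquad\langle x^0,a_k\rangle\ge0.7.$$
These choices depend only on $k$.

*The adversary.* Fix $a_1$, and treat the output as query number $T+1$. On receiving query $z_i=(x_i,y_i)$, choose unit vectors
$$c_i\perp y_1,\dots,y_i,\,c_1,\dots,c_{i-1},\qquad a_{i+1}\perp x_1,\dots,x_i,\,a_1,\dots,a_i.$$
This is possible because $m\ge2T+3$. All vectors chosen later are orthogonal to the corresponding part of this query, so $By_i$ and $B^\top x_i$ are already determined.

Let $q_i=\Gamma(x-x_i)^\top B(y-y_i)$. The polynomial $f_0-q_i$ depends on $B$ only through $By_i$ and $B^\top x_i$. Answer the query with its value and derivatives at $z_i$.

*A game consistent with the answers.* Let $\psi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $0<\tau\le1$ and $\rho>0$, put
$$\chi_i(z)=\psi\big(\tau\log(\rho/\|z-z_i\|)\big),\qquad f=f_0-\sum_i\chi_iq_i,$$
where $\chi_i(z_i)=1$ and the sum is over distinct query points. For small $\rho$ the supports of the $\chi_i$ are disjoint. Then $f=f_0-q_i$ near $z_i$, so $f$ produces all the answers given.

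With $t=\|z-z_i\|$,
$$\|\nabla\chi_i\|\le C\tau/t,\quad\|D^2\chi_i\|\le C\tau/t^2,\quad|q_i|\le3\Gamma t^2,\quad\|\nabla q_i\|\le3\Gamma t.$$
Moreover, $D^2_{xx}q_i=D^2_{yy}q_i=0$. The diagonal Hessian blocks of $f$ and $f_0$ thus differ by at most $C\Gamma\tau$, and their gradients by at most $C\Gamma\rho$. Choose $\tau$ and $\rho$ so that these bounds are at most $1/3$ and $0.05$, respectively.

The field of $f_0$ is $1$-strongly monotone, so the equilibrium of $f$ satisfies $\|z^*-z^0\|\le0.05$. Hence $\|z^*\|\le1$ and $\langle x^*,a_k\rangle\ge0.65$. The output has $\langle x_{T+1},a_k\rangle=0$, so its distance from $z^*$ exceeds $1/2$. ∎

### B.2 Proof of Proposition 3.2

We superimpose oscillations on separated scales, following the idea of Ornstein [1962]. Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-2,2]$ and to $0$ outside $[-3,3]$. Starting from $s_0=0$, define for $j=1,\dots,m$
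$$\theta_j=\frac{y_j+m^{-1/4}x}{\epsilon_j},\qquad a_j=\psi(s_{j-1})\sin\theta_j,\qquad s_j=s_{j-1}+\frac{a_j}{\sqrt m},$$
and let $f=-\sum_j\epsilon_j^2a_j$. The cutoff ensures $|s_j|\le4$ everywhere.

The function $\psi(s_{j-1})$ has bounded first and second derivatives and does not depend on $\epsilon_j$. Choosing $\epsilon_1,\epsilon_2,\dots$ successively small therefore makes $\nabla f$ uniformly as small as we wish. It also makes $D^2f$ uniformly as close as we wish to $\sum_ja_jw_jw_j^\top$, where $w_j=(m^{-1/4},e_j)$ and $e_j$ is the $j$-th coordinate vector. This matrix has diagonal blocks $s_m$ and $\operatorname{diag}(a_j)$, which gives the curvature bounds. Its mixed block is $m^{-1/4}(a_1,\dots,a_m)$.

At a Gaussian point, the angles $\theta_j$ modulo $2\pi$ converge in total variation to independent uniform angles as all $\epsilon_j\to0$. For such angles, Kolmogorov's inequality shows that all partial sums $m^{-1/2}\sum_{i\le j}\sin\theta_i$ lie in $[-2,2]$ with probability at least $7/8$. On that event, $a_j=\sin\theta_j$ for every $j$. Since $m^{-1}\sum_j\sin^2\theta_j\to1/2$ in probability, the mixed block has norm at least $0.6\,m^{1/4}$ with probability at least $3/4$ for large $m$. Taking the $\epsilon_j$ small enough completes the proof. ∎
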